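# The Price of Joint Convexity in Heteroscedastic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dalalyan, Hebiri, Meziani and Salmon fit the mean and the noise level of a regression by one convex program. To do so, they place the linear structure on the mean divided by the standard deviation. We ask whether this division is necessary. For models in which the mean is divided by the power $a\in[0,1]$ of the standard deviation, we find the exact information available to jointly convex criteria, with no separability or smoothness assumption. If the noise levels vary by a factor $\rho$, the worst-case loss of efficiency is of order $\rho^{1-a}$. It therefore stays bounded only for $a=1$. For a linear mean, the best convex program behaves as if the noise level were the harmonic mean of the standard deviations. This remains true, with the exact constant, in sparse regression, where the block square-root Lasso turns out to be optimal among convex losses and convex penalties.

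## 1. Introduction

Joint convexity is a common design goal for estimators of a signal and its noise level, since it gives a global optimum that can be computed and certified. Consider observations
$$y_t=\mathsf b^*(x_t)+\mathsf s^*(x_t)\xi_t,\qquad t=1,\dots,T.$$
The Gaussian negative log-likelihood is not convex in $(\mathsf b^*,\mathsf s^*)$. Dalalyan et al. (2013) make it convex by assuming that $\mathsf b^*/\mathsf s^*$ and $1/\mathsf s^*$ are linear in the parameters.

When $\mathsf s^*$ is constant, this is only a change of variables. Otherwise it changes the model, because the effect of every covariate becomes proportional to the noise level. One may prefer to keep $\mathsf b^*$ linear, or to divide it by a smaller power $(\mathsf s^*)^a$. Can a well-chosen convex criterion, not necessarily a likelihood, still be efficient?

**Contributions and related work.** We answer this question for Gaussian designs and blockwise constant noise levels.

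- We identify a quantity $I_a$ that plays the role of the Fisher information for convex procedures. We prove the corresponding lower bound and show that it is sharp (Theorem 5.1).
- We show that the Fisher information can exceed $I_a$ by a factor of order $\rho^{1-a}$, and by no more (Theorem 3.3).
- For a sparse linear mean, we obtain the exact minimax constant of convex procedures. Two convex programs run in succession do strictly better (Theorem 5.2).

The closest earlier result is that of Feng et al. (2024). For i.i.d. errors and criteria of the form $\sum_t\ell(y_t-x_t^\top\phi)$, they find the best convex loss by projecting the score onto the cone of decreasing functions. We borrow the idea that a projection onto a cone measures the cost of convexity. Their obstruction is a noise density that is not log-concave. Ours occurs for Gaussian noise, and it applies to criteria that couple all the observations and estimate the variances.

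Compton and Schramm (2026) prove a barrier for sums of a single convex loss when a hidden subset of the observations is noiseless. Celentano and Montanari (2022) prove barriers for least squares with convex penalties under homoscedastic noise. Spady and Stouli (2018) observe that their mean-variance criterion weights observations by $1/\mathsf s^*$, whereas efficiency calls for $1/(\mathsf s^*)^2$. To our knowledge, it was not known that no convex criterion can improve on these weights.

**Notation.** Products and powers of vectors in $\mathbb R^q$ are taken coordinatewise, and $\langle u\rangle=q^{-1}\sum_\ell u_\ell$. The observations are split into $q$ known blocks of size $n=T/q$. We write $Y_\ell,X_\ell,\xi_\ell,z_\ell$ for the rows in block $\ell$. For $u\in\mathbb R^q$, $D_u$ is the $T\times T$ diagonal matrix equal to $u_\ell$ on block $\ell$. The standard normal distribution function is $\Phi$.

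## 2. Background and assumptions

Fix $a\in[0,1]$. Our first assumption says that $\mathsf b^*/(\mathsf s^*)^a$ is linear.

**Assumption (A1).** The matrix $X\in\mathbb R^{T\times p}$ and the vector $\xi\in\mathbb R^T$ have independent standard Gaussian entries. For some $\phi^*\in\mathbb R^p$ and $\sigma\in(0,\infty)^q$,
$$Y=D_{\sigma^a}X\phi^*+D_\sigma\xi. \tag{1}$$

With $\alpha^*=\sigma^{-a}$, this reads $D_{\alpha^*}Y-X\phi^*=D_{\sigma^{1-a}}\xi$. The case $a=0$ is the linear model. The case $a=1$ is the model of Dalalyan et al. (2013), with block indicators as the variance dictionary.

The second assumption leaves only the arrangement of the noise levels unknown. Granting this much knowledge makes the lower bounds stronger.

**Assumption (A2).** The vector $\sigma$ belongs to a known set $\Sigma$, which is the orbit of a positive vector under a group of permutations of the blocks. Neither $q$ nor $\Sigma$ depends on $T$.

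Each of the two noise models discussed by Dalalyan et al. gives an example.

**Blocks of unknown quality.** If we do not know which block has which level, $\Sigma$ contains all the permutations of $\sigma$. We then call $\Sigma$ *full*.

**Periodic noise of unknown phase.** If the blocks are the residue classes of $t$ modulo $q$, an unknown phase corresponds to the set of cyclic shifts of $\sigma$.

Throughout, we set
$$v=\sigma^{a-1},\qquad I_a^*=\langle v^2\rangle .$$
When $\sigma$ is known, $I_a^*$ is the Fisher information per observation for each coordinate of $\phi^*$.

Two convex methods are available at the ends of the range of $a$. For $a=1$, one minimizes a penalized version of
$$\tfrac12|D_\alpha Y-X\phi|_2^2-n\sum_\ell\log\alpha_\ell. \tag{2}$$
For $q=1$, this parametrization goes back to Olsen (1978) and Städler et al. (2010).

For $a=0$, one can use the concomitant scales of Huber (1981) and Owen (2007), with one scale per block as in Massias et al. (2018). Minimizing over the scales leaves
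$$\sum_\ell\sqrt n\,|Y_\ell-X_\ell\phi|_2+\lambda|\phi|_1, \tag{3}$$
a block version of the square-root Lasso of Belloni et al. (2011).

## 3. Definition of convex procedures

Let $A=(0,\infty)^q$ if $a>0$. If $a=0$, then $\alpha^*=\mathbf 1$ is known and we let $A=\{\mathbf 1\}$.

**Definition 3.1.** A *convex procedure* is given by a deterministic convex function $F:\mathbb R^T\times A\times\mathbb R^p\to\mathbb R$. It returns a minimizer $(\hat\alpha,\hat\phi)$ of
$$\mathcal J(\alpha,\phi)=F(D_\alpha Y-X\phi,\ \alpha,\ \phi).$$

**Definition 3.2.** For $\sigma\in\Sigma$, let
$$U(\sigma)=\big\{u\in\mathbb R_+^q:\ \langle u\,\sigma'^{-a}(\sigma-\sigma')\rangle\ge0\ \text{ for all }\sigma'\in\Sigma\big\}. \tag{4}$$
Let $\bar u=\bar u(\sigma)$ be the Euclidean projection of $v$ onto this cone. The *convex information* is
$$I_a=\langle\bar u^2\rangle=\max_{u\in U(\sigma)\setminus\{0\}}\frac{\langle uv\rangle^2}{\langle u^2\rangle}.$$

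By symmetry, $I_a$ and $I_a^*$ do not depend on the choice of $\sigma\in\Sigma$. We compare these two numbers first. The statistical meaning of $I_a$ is established in Section 5.

**Theorem 3.3.**

(i) *We have $\langle v\rangle^2\le I_a\le I_a^*$. In particular, $I_1=I_1^*$.*

(ii) *If $\Sigma$ has at least two elements, then $I_0<I_0^*$. If $\Sigma$ is full, then $I_0=\langle\sigma^{-1}\rangle^2$.*

(iii) *Let $\pi_a(\rho)$ be the supremum of $I_a^*/I_a$ over all $q$ and all full $\Sigma$ with $\max_\ell\sigma_\ell\le\rho\min_\ell\sigma_\ell$. For each $a\in[0,1)$ there is $c_a>0$ such that, for all $\rho\ge1$,*
$$c_a\,\rho^{1-a}\ \le\ \pi_a(\rho)\ \le\ \frac{(1+\rho^{1-a})^2}{4\rho^{1-a}}.$$
*For $a=0$ the upper bound is an equality.*

All proofs are given in the supplement.

## 4. Comments on the definitions

**What is covered.** The function $F$ may depend on $T$, $p$, $\Sigma$ and the sparsity. It need not be smooth, symmetric or a sum over observations, and it need not split into a loss and a penalty. Auxiliary variables, such as concomitant scales or covariance matrices, are allowed because partial minimization preserves convexity. The class contains (2) with any deterministic finite convex penalty, the criterion (3), and the usual quantile and rank regressions.

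**What is not covered.** The data enter only through the residual vector. Some restriction of this kind is needed, since any estimator $\hat\phi$ minimizes the convex function $|\phi-\hat\phi|_2^2$. The definition excludes weights computed from a pilot fit, penalties that depend on $X$, and Dantzig-type constraints such as those of the ScHeDs estimator of Dalalyan et al.

**Where the cone comes from.** Here is an informal account for $a=0$. Choose the arrangement $\sigma$ for which $F$ is typically largest at the noise vector $D_\sigma\xi$. The sublevel set through $D_\sigma\xi$ then nearly contains every $D_{\sigma'}\xi$. An outer normal of the form $D_u\xi$ must therefore satisfy $\langle u(\sigma-\sigma')\rangle\ge0$. The efficient score has $u=1/\sigma$, which violates this condition.

**Two blocks are misleading.** Take $q=2$ with distinct levels in ratio $\rho$. The condition $v\in U(\sigma)$ reads $\rho^a+\rho^{-a}\ge\rho^{1-a}+\rho^{a-1}$, so convexity costs nothing as soon as $a\ge1/2$. Our proof that the true threshold is $a=1$ uses long cycles through many noise levels.

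## 5. Risk bounds

We begin with fixed $p$ and $T\to\infty$. As in the classical theory, superefficiency has to be ruled out. We call a sequence of convex procedures *regular* if there are random vectors $Z_\sigma$, $\sigma\in\Sigma$, with the following property. For every $\sigma\in\Sigma$ and $h\in\mathbb R^p$, under $\phi^*=h/\sqrt T$, the criterion has a unique minimizer with probability tending to one, and
$$\hat\alpha\to\sigma^{-a}\ \text{ in probability},\qquad \sqrt T(\hat\phi-\phi^*)\to Z_\sigma\ \text{ in law}.$$
The limit is not assumed to be Gaussian.

**Theorem 5.1.** *Assume (A1) and (A2), with $p$ fixed.*

(i) *For every regular sequence and every coordinate $j$, there is $\sigma\in\Sigma$ such that $\operatorname{Var}(Z_{\sigma,j})\ge1/I_a$. More precisely, if $G$ is the distribution function of $Z_{\sigma,j}$, then $\Phi^{-1}\circ G$ is finite and $\sqrt{I_a}$-Lipschitz.*

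(ii) *For every $\varepsilon>0$, there is a regular sequence for which every $Z_\sigma$ has independent centered Gaussian coordinates of variance at most $1/I_a+\varepsilon$.*

(iii) *Let $\mathsf k_0=0$ and, for $a>0$, let $\mathsf k_a$ be an antiderivative of $r\mapsto-r^{-1/a}$. The criterion*
$$\sum_\ell\Big\{n^{-1/2}|\alpha_\ell Y_\ell-X_\ell\phi|_2+\mathsf k_a(\alpha_\ell)\Big\} \tag{5}$$
*is regular, and its limit has independent $\mathcal N(0,\langle v\rangle^{-2})$ coordinates.*

Criterion (5) does not use $\Sigma$. It is efficient for $a=1$, and optimal among convex procedures for $a=0$ and full $\Sigma$. For $0<a<1$, its worst-case loss has the optimal order $\rho^{1-a}$. When $a>0$, the theorem concerns weak signals. When $a=0$, a translation carries it to any value of $\phi^*$.

For a linear mean and full $\Sigma$, we obtain the following asymptotic variances. The last column evaluates them for one block with $\sigma_\ell=1$ and nine blocks with $\sigma_\ell=9$.

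| Method | Asymptotic variance | Example |
|---|---|---|
| Least squares | $\langle\sigma^2\rangle$ | 73 |
| Least absolute deviations (Koenker, 2005) | $\frac\pi2\langle\sigma^{-1}\rangle^{-2}$ | 39.3 |
| Best convex procedure | $\langle\sigma^{-1}\rangle^{-2}$ | 25 |
| Efficient estimator | $\langle\sigma^{-2}\rangle^{-1}$ | 9 |

Least absolute deviations ignores the blocks altogether. Modeling the variances inside a convex program can thus gain at most a factor $\pi/2$ over it, while the remaining gap to efficiency is unbounded.

We now turn to a sparse linear mean, where $p$ may be much larger than $T$. Put
$$\Lambda=\log(p/s),\qquad \psi(I)=\Big(\frac{2s\Lambda}{TI}\Big)^{1/2}.$$
Here, saying that $\hat\phi$ satisfies a bound means that minimizers exist and that all of them satisfy it.

**Theorem 5.2.** *Assume (A1) and (A2) with $a=0$. Suppose that $p/s\to\infty$ and $(s+\Lambda)\Lambda=o(T)$, and fix $\varepsilon\in(0,1)$.*

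(i) *For every sequence of convex procedures and every positive sequence $L=o(\sqrt{T/\Lambda})$,*
$$\inf_{\sigma\in\Sigma,\ |\phi^*|_0\le s}\mathbf P\Big(|\hat\phi-\phi^*|_2\le(1-\varepsilon)\psi(I_0)\ \text{ and }\ |\hat\phi-\phi^*|_1\le L\Big)\to0.$$

(ii) *Let $\hat\phi$ minimize (3) with $\lambda=(1+\varepsilon)\sqrt{2T\Lambda}$. With probability tending to one, uniformly in $\sigma\in\Sigma$ and $|\phi^*|_0\le s$,*
$$|\hat\phi-\phi^*|_2\le(1+3\varepsilon)\,\psi\big(\langle\sigma^{-1}\rangle^2\big),\qquad|\hat\phi-\phi^*|_1\le(3+\varepsilon^{-1})\sqrt s\,|\hat\phi-\phi^*|_2 .$$

(iii) *An estimator obtained from two successive convex programs satisfies the same bounds with $\psi(I_0^*)$ in place of $\psi(\langle\sigma^{-1}\rangle^2)$.*

Part (i) needs no regularity. Its $\ell_1$ condition is mild, since $L$ may tend to infinity. For an estimator with $O(T/\Lambda)$ nonzero coordinates, the $\ell_2$ bound already implies it for a suitable $L$. The estimators in (ii) and (iii) also meet it, because $s\sqrt{\Lambda/T}=o(\sqrt{T/\Lambda})$.

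For full $\Sigma$, parts (i) and (ii) match. No change of loss, penalty or convex variance model improves the constant of (3). A second pass divides the squared error bound by $I_0^*/I_0$, which can be arbitrarily close to $(1+\rho)^2/(4\rho)$.

## 6. Conclusion and outlook

Among the normalizations $\mathsf b^*/(\mathsf s^*)^a$ with $0\le a\le1$, only that of Dalalyan et al. allows a single convex criterion to be efficient for all noise profiles. With a linear mean, the harmonic mean of the noise levels is the exact limit of convex procedures.

Our proofs use a Gaussian design and a fixed number of blocks. It remains to treat other designs and growing variance dictionaries, and to compute the convex information at strong signals when $0<a<1$.

## 7. Supplement: proofs

### 7.1 Proof of Theorem 3.3

For $x,y>0$ and $m\in\{0,1\}$, bounding the integrand gives
$$x^my^{-a}(x-y)\ge\int_y^xr^{m-a}\,dr,$$
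with strict inequality if $m=1$ and $x\ne y$. Apply this to $(x,y)=(\sigma_\ell,\sigma'_\ell)$. The integrals sum to zero because $\sigma'$ is a permutation of $\sigma$. Hence
$$\mathbf 1\in U(\sigma),\qquad\text{and}\qquad\langle\sigma\,\sigma'^{-a}(\sigma-\sigma')\rangle>0\quad\text{for }\sigma'\in\Sigma\setminus\{\sigma\}. \tag{6}$$

**Part (i)** follows from (6) and the Cauchy–Schwarz inequality.

**Part (ii).** Let $a=0$ and $\sigma'\ne\sigma$. By the arithmetic-geometric mean inequality, $\langle v(\sigma-\sigma')\rangle=1-\langle\sigma'/\sigma\rangle<0$. So $v\notin U(\sigma)$, and $I_0<I_0^*$.

If $\Sigma$ is full, transpositions show that every $u\in U(\sigma)$ satisfies $(u_k-u_\ell)(\sigma_k-\sigma_\ell)\ge0$. Therefore $(u_k-u_\ell)(v_k-v_\ell)\le0$. Summing over $k,\ell$ gives $\langle uv\rangle\le\langle u\rangle\langle v\rangle\le\langle u^2\rangle^{1/2}\langle v\rangle$. With (i), this proves $I_0=\langle v\rangle^2$.

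**Part (iii).** Put $\gamma=1-a$ and $r=\rho^\gamma$. After rescaling, $1\le v_\ell\le r$ for all $\ell$, so
$$\langle v^2\rangle\le(1+r)\langle v\rangle-r\le\frac{(1+r)^2}{4r}\langle v\rangle^2.$$
With (i), this gives the upper bound. Equality holds in the display when a fraction $1/(1+r)$ of the $v_\ell$ equal $r$ and the others equal $1$. Rational approximation of this fraction and (ii) settle the case $a=0$.

For the lower bound we may assume $\rho\ge2$, since $\pi_a\ge1$. Let $K=\lfloor\log_2\rho\rfloor$ and $\Gamma=(1-2^{-\gamma/2})^{-1}$. Set
$$w_0=1,\qquad w_k=2^{K\gamma-3(K-k)\gamma/2}\quad(1\le k\le K).$$
For a large number $M$, choose integers $q_k\in[Mw_k,2Mw_k]$, and give the noise level $2^k$ to $q_k$ blocks. The projection $\bar u$ is invariant under permutations that fix $\sigma$. It therefore takes a single value $u_k$ on the blocks of level $2^k$. Put $N=\sum_{k=1}^Ku_k2^{-(K-k)\gamma}$.

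For $i<K$, select one block at each of the levels $2^i,\dots,2^K$. Define $\sigma'$ by halving each selected level except the lowest, which becomes $2^K$. Constraint (4) gives
$$u_i\,2^{-Ka}(2^K-2^i)\le\sum_{k=i+1}^Ku_k2^{(k-1)\gamma}.$$
Thus $u_i\le2N$. This also holds for $i=K$, and so $N>0$. It follows that
$$\sum_kq_ku_k2^{-k\gamma}\le4NM\Big(1+\sum_{k=1}^K2^{-(K-k)\gamma/2}\Big)\le8NM\Gamma .$$
By Cauchy–Schwarz, $N^2\le\Gamma2^{-K\gamma}\sum_{k\ge1}w_ku_k^2$. Hence $\sum_kq_ku_k^2\ge MN^22^{K\gamma}/\Gamma$. Finally, $\sum_kq_k2^{-2k\gamma}\ge M$. These three bounds give
$$\frac{I_a}{I_a^*}=\frac{\langle\bar uv\rangle^2}{\langle\bar u^2\rangle\langle v^2\rangle}\le64\,\Gamma^32^{-K\gamma}\le128\,\Gamma^3\rho^{-\gamma}.\qquad\square$$

### 7.2 Proof of Theorem 5.1

Both of our lower bounds rest on a bound for the power of the test that rejects when $\hat\phi_j>0$. We state it here, with two auxiliary lemmas, and prove all three afterwards.

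Fix $\sigma$, a coordinate $j$, and $b\in\mathbb R^p$ with $b_j=0$. Let $x$ be the $j$-th column of $X$, and let $X_{-j}$ collect the other columns. Put $\zeta=D_\sigma^{-1}(Y-D_{\sigma^a}Xb)$. The data are in bijection with $(\zeta,x,X_{-j})$.

Let $P_\theta$ be their law under $\phi^*=b+\theta e_j$, so that $\zeta=\theta D_vx+\xi$. Let $Q_\theta$ be the law obtained by exchanging the roles of $\zeta$ and $x$:
$$x=\theta D_v\zeta+g,\qquad\text{with }\zeta,\ g,\ X_{-j}\text{ independent and standard Gaussian}.$$

**Lemma 7.1.** *If $T\theta^4\to0$, the total variation distance between $P_\theta$ and $Q_\theta$ tends to zero. Moreover, for every fixed $m\ge2$ and all large $T$, $Q_\theta(E)\le2P_\theta(E)^{1-1/m}$ for all events $E$. Both statements are uniform in $\sigma$, $p$, $j$ and $b$.*

Let $C\subset\mathbb R^p$ be a compact convex set containing $0$. For small $\delta>0$, put $A_\sigma(\delta)=\{\alpha\in A:|\alpha-\sigma^{-a}|_\infty\le\delta\}$ and
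$$V=\min\{\mathcal J(\alpha,\phi):\ \alpha\in A_\sigma(\delta),\ \phi\in C,\ \phi_j=0\}.$$
Let $E^+$ be the event that some $(\alpha,\phi)\in A_\sigma(\delta)\times C$ has $\phi_j>0$ and $\mathcal J(\alpha,\phi)<V$. Define $E^-\subset E^+$ in the same way, with the same $V$, but requiring $\alpha\in A_\sigma(\delta/2)$.

Suppose that $\mathcal J$ has a unique minimizer $(\tilde\alpha,\tilde\phi)$ on $A_\sigma(\delta)\times C$, and that $\tilde\alpha\in A_\sigma(\delta/2)$. Then
$$E^-\iff E^+\iff\tilde\phi_j>0. \tag{7}$$
Indeed, $\tilde\phi_j>0$ implies $E^-$ by uniqueness. If $E^+$ held and $\tilde\phi_j\le0$, the segment from the minimizer to a witness of $E^+$ would contain a point with $\phi_j=0$ and $\mathcal J<V$. This contradicts the definition of $V$.

**Lemma 7.2.** *For every $\eta>0$, there are $\delta>0$ and $T_0$, depending only on $\eta,a,\Sigma$, with the following property. Let $T\ge T_0$, let $p,j,F$ be arbitrary, and suppose that*
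$$\sup_{\phi\in C}|\phi|_2\le\delta,\qquad\mathbf E\sup_{\phi\in C}|X\phi|_2\le\delta\sqrt T. \tag{8}$$
*Then there is $\sigma\in\Sigma$ such that, for all $b$ with $b_j=0$ and $|b|_2\le\delta$, and all $-\delta\le\theta_0<\theta_1\le\delta$,*
$$Q_{\theta_1}(E^-)\le\Phi\Big(\Phi^{-1}\big(Q_{\theta_0}(E^+)\big)+(\theta_1-\theta_0)\sqrt T\,\big(\sqrt{I_a}+\eta\big)\Big)+\eta. \tag{9}$$

**Lemma 7.3.** *Let $p$ be fixed, $\phi^*=h/\sqrt T$ and $u\in(0,\infty)^q$. Let $\mathsf k$ be strictly convex on $A$, and suppose that $\sigma^{-a}$ minimizes $\sum_\ell u_\ell\sigma_\ell\alpha_\ell+\mathsf k(\alpha)$ over $A$. With probability tending to one,*
$$\sum_\ell u_\ell n^{-1/2}|\alpha_\ell Y_\ell-X_\ell\phi|_2+\mathsf k(\alpha)$$
*has a unique minimizer. It satisfies $\hat\alpha\to\sigma^{-a}$ in probability, and $\sqrt T(\hat\phi-\phi^*)$ converges in law to a vector with independent $\mathcal N(0,\langle u^2\rangle/\langle uv\rangle^2)$ coordinates.*

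**Part (i).** We pass from a power bound to a variance bound in the manner of Bahadur (1964). Fix $\eta$, take $\delta$ from Lemma 7.2, and let $C$ be the Euclidean ball of radius $\delta/\sqrt p$. It satisfies (8). Along a subsequence of sample sizes, the vector $\sigma$ given by the lemma is constant.

Let $r<r'$ be continuity points of the corresponding $G$. Take $b=0$, $\theta_0=-r'/\sqrt T$ and $\theta_1=-r/\sqrt T$. By regularity, (7) applies to $(\hat\alpha,\hat\phi)$ with probability tending to one under both $P_{\theta_0}$ and $P_{\theta_1}$. Lemma 7.1 and (9) then give
$$1-G(r)\le\Phi\Big(\Phi^{-1}\big(1-G(r')\big)+(r'-r)(\sqrt{I_a}+\eta)\Big)+\eta.$$
Since $\Sigma$ is finite, a single $\sigma$ works for a sequence of values $\eta\to0$. For this $\sigma$,
$$\Phi^{-1}(G(r'))\le\Phi^{-1}(G(r))+(r'-r)\sqrt{I_a}.$$
This rules out the values $0$ and $1$ for $G$, and it extends to all $r<r'$ by monotonicity. Hence $G$ is continuous and $\Phi^{-1}(G(Z))$ is standard Gaussian, where $Z=Z_{\sigma,j}$. For an independent copy $Z'$, the Lipschitz bound gives $2\le I_a\,\mathbf E(Z-Z')^2$, which is the variance bound.

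**Part (ii).** Let $u(\sigma)=\bar u(\sigma)+\varepsilon_1\sigma$ with $\varepsilon_1>0$. Define
$$F_\sigma(z,\alpha)=\sum_\ell u_\ell(\sigma)\big(n^{-1/2}|z_\ell|_2-\sigma_\ell\alpha_\ell\big)+\varepsilon_2|\alpha-\sigma^{-a}|_2^2,\qquad F=\max_{\sigma\in\Sigma}F_\sigma .$$
Let $\sigma$ be the true vector. Lemma 7.3 applies to the criterion built from $F_\sigma$. At its minimizer, $n^{-1/2}|z_\ell|_2\to\sigma_\ell^{1-a}$ and $\alpha\to\sigma^{-a}$ in probability. At this point $F_\sigma\to0$, while for $\sigma'\ne\sigma$,
$$F_{\sigma'}\to-q\,\big\langle u(\sigma')\,\sigma^{-a}(\sigma'-\sigma)\big\rangle+\varepsilon_2|\sigma^{-a}-\sigma'^{-a}|_2^2.$$
By (4) and (6), all these limits are negative when $\varepsilon_2>0$ is small enough.

With probability tending to one, we thus have $F=F_\sigma$ at this point, and $F\ge F_\sigma$ everywhere. The point is then the unique minimizer for $F$ as well. The limiting variance $\langle u^2\rangle/\langle uv\rangle^2$ tends to $1/I_a$ as $\varepsilon_1\to0$.

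**Part (iii)** is Lemma 7.3 with $u=\mathbf 1$ and $\mathsf k(\alpha)=\sum_\ell\mathsf k_a(\alpha_\ell)$. $\square$

### 7.3 Proof of Lemma 7.2

Below, $c$ denotes constants that depend only on $a$ and $\Sigma$, and $\delta$ is small in terms of $\eta,a,\Sigma$. The function $F$ is continuous, because it is finite and convex on a relatively open set.

**Step 1: choice of $\sigma$.** For $\sigma'\in\Sigma$ and $y\in\mathbb R^T$, define the compact set
$$N_{\sigma'}(y)=\big\{(z,\alpha,\phi):\ |z-D_{\sigma'^{1-a}}y|_2\le\sqrt{\delta T},\ \alpha\in A_{\sigma'}(\delta),\ \phi\in C,\ \phi_j=0\big\}.$$
Let $H_{\sigma'}(y)$ be the minimum of $F$ on this set. It is continuous in $y$. For a standard Gaussian vector $\zeta$, choose $f_{\sigma'}$ with
$$\mathbf P\big(H_{\sigma'}(\zeta)<f_{\sigma'}\big)\le\delta\le\mathbf P\big(H_{\sigma'}(\zeta)\le f_{\sigma'}\big).$$
Let $\sigma$ maximize $f_{\sigma'}$ over $\Sigma$. This choice does not involve $b$, $\theta_0$ or $\theta_1$.

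Each closed set $K_{\sigma'}=\{H_{\sigma'}\le f_\sigma\}$ has Gaussian measure at least $\delta$. We use the concentration inequality $\mathbf E\exp(\operatorname{dist}(\zeta,K)^2/4)\le1/\mathbf P(\zeta\in K)$ of Maurey (1991). It gives
$$\mathbf P\big(\operatorname{dist}(\zeta,K_{\sigma'})>\sqrt{\delta T}\big)\le\delta^{-1}e^{-\delta T/4}. \tag{10}$$

**Step 2: decomposition of the score.** Let $(\sigma^{(i)},\kappa^{(i)})$ run through two kinds of pairs: the pairs $(\sigma',\mathbf 1)$ with $\sigma'\in\Sigma$, and the pairs $(\sigma,\mathbf 1-2e_\ell)$ with $\ell\le q$. Put
$$d_i=(\sigma^{(i)})^{-a}\big(\sigma-\kappa^{(i)}\sigma^{(i)}\big).$$
The second kind gives positive multiples of the vectors $e_\ell$. Hence $U(\sigma)=\{u:\langle ud_i\rangle\ge0\text{ for all }i\}$. The optimality conditions for the projection onto this polyhedral cone provide numbers $\mu_i\ge0$ with
$$\bar u=v+\sum_i\mu_id_i. \tag{11}$$
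We fix one such choice for each element of $\Sigma$, so that $\sum_i\mu_i\le c$.

**Step 3: a good event.** The pair $(\zeta,X_{-j})$ has the same law under every $Q_\theta$, and it determines $Y$ and $V$. Let $\mathcal B$ be the event, depending only on this pair, on which:

- $H_\sigma(\zeta)\ge f_\sigma$;
- $\operatorname{dist}(D_{\kappa^{(i)}}\zeta,K_{\sigma^{(i)}})\le\sqrt{\delta T}$ for all $i$;
- $|\zeta|_2\le2\sqrt T$ and $|D_{\bar u}\zeta|_2\le\sqrt T(\sqrt{I_a}+\delta)$;
- $|Xb|_2\le\delta^{2/3}\sqrt T$, and $|X\phi|_2\le\delta^{2/3}\sqrt T$ for all $\phi\in C$ with $\phi_j=0$.

Each $D_{\kappa^{(i)}}\zeta$ is standard Gaussian. By (10), the law of large numbers and Markov's inequality, $\mathbf P(\mathcal B^c)\le\delta+2\delta^{1/3}+o(1)$. The last term depends only on $T,\delta,a,\Sigma$. So $\mathbf P(\mathcal B^c)\le\eta$ for small $\delta$ and $T\ge T_0$.

Now fix $(\zeta,X_{-j})$ in $\mathcal B$. Let $(\alpha^0,\phi^0)$ attain $V$, and put $z^0=D_{\alpha^0}Y-X\phi^0$. Since $Y=D_\sigma\zeta+D_{\sigma^a}Xb$,
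$$|z^0-D_{\sigma^{1-a}}\zeta|_2\le c\,\delta^{2/3}\sqrt T\le\sqrt{\delta T}.$$
Therefore $V\ge H_\sigma(\zeta)\ge f_\sigma$.

For each $i$, take $y_i\in K_{\sigma^{(i)}}$ within distance $\sqrt{\delta T}$ of $D_{\kappa^{(i)}}\zeta$. Let $w_i$ minimize $F$ on $N_{\sigma^{(i)}}(y_i)$. Introduce the linear map
$$R(z,\alpha,\phi)=D_\alpha Y-X_{-j}\phi_{-j}-z .$$
The definitions of $N_{\sigma^{(i)}}$ and $\mathcal B$ give
$$F(w_i)\le f_\sigma\le V,\qquad|R(w_i)-D_{d_i}\zeta|_2\le c\sqrt{\delta T}. \tag{12}$$
Set $\nu=\sum_i\mu_iR(w_i)$. By (11) and (12),
$$|D_v\zeta+\nu|_2\le|D_{\bar u}\zeta|_2+c\sqrt{\delta T}\le\sqrt T(\sqrt{I_a}+\eta). \tag{13}$$

**Step 4: use of convexity.** Let $W^\pm$ be the open set of columns $x$ for which $E^\pm$ occurs. We claim that
$$W^-+(\theta_1-\theta_0)\nu\subset W^+. \tag{14}$$
If $x\in W^-$, there is $w=(z,\alpha,\phi)$ with
$$\alpha\in A_\sigma(\delta/2),\qquad\phi\in C,\qquad\phi_j>0,\qquad F(w)<V,\qquad R(w)=\phi_jx.$$
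Put $\omega_i=\phi_j(\theta_1-\theta_0)\mu_i$ and
$$w'=(z',\alpha',\phi')=\frac{w+\sum_i\omega_iw_i}{1+\sum_i\omega_i}.$$
By convexity and (12), $F(w')<V$ and $\phi'\in C$. Since $\sum_i\omega_i\le c\delta^2$, we also have $\alpha'\in A_\sigma(\delta)$. Every $w_i$ has $\phi_j=0$, so
$$\phi'_j=\frac{\phi_j}{1+\sum_i\omega_i}>0,\qquad R(w')=\phi'_j\,\big(x+(\theta_1-\theta_0)\nu\big).$$
Thus $(\alpha',\phi')$ is a witness of $E^+$ for the shifted column, which proves (14).

**Step 5: conclusion.** By (14),
$$g+\theta_1D_v\zeta\in W^-\quad\Longrightarrow\quad g+\theta_0D_v\zeta+(\theta_1-\theta_0)(D_v\zeta+\nu)\in W^+ .$$
For a Borel set $B$ and a fixed vector $y$, the Neyman–Pearson lemma gives
$$\mathbf P(g+y\in B)\le\Phi\big(\Phi^{-1}(\mathbf P(g\in B))+|y|_2\big).$$
With (13), this proves (9) on $\mathcal B$ for the conditional probabilities given $(\zeta,X_{-j})$, without the final $\eta$.

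For $\mu\ge0$, the function $r\mapsto\Phi(\Phi^{-1}(r)+\mu)$ is concave on $[0,1]$, because its derivative $\exp(-\mu\Phi^{-1}(r)-\mu^2/2)$ is nonincreasing. Jensen's inequality and $\mathbf P(\mathcal B^c)\le\eta$ now give (9). $\square$

### 7.4 Proofs of Lemmas 7.1 and 7.3

**Lemma 7.1.** Put $c_t=\theta v_\ell$ for $t$ in block $\ell$. Then
$$\frac{dQ_\theta}{dP_\theta}=\prod_t\exp\big(c_t^2(x_t^2-\zeta_t^2)/2\big).$$
Its $m$-th moment under $P_\theta$ is a product of two-dimensional Gaussian integrals, with matrices
$$\begin{pmatrix}1-(m-1)c_t^2&-c_t\\-c_t&1+mc_t^2\end{pmatrix}.$$
For large $T$ these are positive definite, and the moment equals $\prod_t(1-m(m-1)c_t^4)^{-1/2}$. This tends to one. The case $m=2$ gives the first claim, and Hölder's inequality gives the second. $\square$

**Lemma 7.3.** The criterion converges pointwise in probability to
$$\sum_\ell u_\ell\big(\alpha_\ell^2\sigma_\ell^2+|\phi|_2^2\big)^{1/2}+\mathsf k(\alpha),$$
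whose unique minimizer is $(\sigma^{-a},0)$. For convex functions on an open convex set, pointwise convergence in probability is uniform on compact sets (Pollard, 1991). So minimizers exist with probability tending to one, and they converge to $(\sigma^{-a},0)$.

For $n>p$, each matrix $[Y_\ell,X_\ell]$ almost surely has full column rank. In particular, no block residual vanishes. Two minimizers share the same $\alpha$ by strict convexity. Equality in the triangle inequality then makes their block residuals proportional, and the rank condition forces the same $\phi$.

The first-order condition in $\phi$ is
$$\sum_\ell\hat w_\ell X_\ell^\top(\hat\alpha_\ell Y_\ell-X_\ell\hat\phi)=0,\qquad\hat w_\ell=\frac{u_\ell\sqrt n}{|\hat\alpha_\ell Y_\ell-X_\ell\hat\phi|_2}\to u_\ell v_\ell .$$
Since $X_\ell^\top X_\ell/n$ tends to the identity, substituting (1) gives
$$\sqrt T\,\hat\phi=h+\langle uv\rangle^{-1}T^{-1/2}X^\top D_u\xi+o_P(1).$$
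The central limit theorem completes the proof. $\square$

### 7.5 Proof of Theorem 5.2

For a standard Gaussian vector $g\in\mathbb R^p$, let $g^+$ have coordinates $(|g_j|-\sqrt{2\Lambda})_+$. Then
$$\mathbf E|g^+|_2^2\le pe^{-\Lambda}=s,\qquad|g^\top\phi|\le\sqrt{2\Lambda}\,|\phi|_1+|g^+|_2|\phi|_2 .$$
Let $\mathbf G$ be an $n'\times p$ standard Gaussian matrix. For bounded $C$, the matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1) bounds $\mathbf E\sup_C\big||\mathbf G\phi|_2-\sqrt{n'}|\phi|_2\big|$ by $c\,\mathbf E\sup_C|g^\top\phi|$, with $c$ an absolute constant. Therefore
$$\mathbf E\sup_{|\phi|_1\le r_1,\ |\phi|_2\le r_2}\Big||\mathbf G\phi|_2-\sqrt{n'}\,|\phi|_2\Big|\le c\,\big(r_1\sqrt{2\Lambda}+r_2\sqrt s\big). \tag{15}$$

**Part (i).** Write $\psi=\psi(I_0)$, which tends to zero, and set
$$\tau_0=\frac\varepsilon8\,\frac\psi{\sqrt s},\qquad\tau_1=\Big(1-\frac\varepsilon8\Big)\frac\psi{\sqrt s}.$$
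As in the usual sparse minimax lower bounds (see Su and Candès, 2016), we consider only the vectors $\phi^*=\tau_1\mathbf 1_S$ with $|S|=s$.

We first make the minimizer unique by adding $\varepsilon'|\phi|_2^2$ to $F$. As $\varepsilon'\to0$, the new minimizer converges to the original minimizer of least norm, whenever one exists. For each $T$, only finitely many laws are involved. We can thus choose $\varepsilon'$ so that, under each of them, the event in the theorem implies, outside a set of probability $1/T$, that the new minimizer has $\ell_2$ error at most $(1-\varepsilon/2)\psi$ and $\ell_1$ error at most $2L$. Such a minimizer belongs to
$$C=\{\phi:\ |\phi|_2\le2\psi,\ |\phi|_1\le2L+\sqrt s\,\psi\}.$$
Let $\tilde\phi$ be the unique minimizer of the modified criterion over $C$. It suffices to bound the probability that $|\tilde\phi-\phi^*|_2\le(1-\varepsilon/2)\psi$.

Fix $m\ge2$ with $\sqrt{1-1/m}>1-\varepsilon/16$. Take any $\eta>0$ such that $(1-\varepsilon/8)(1+\eta/\sqrt{I_0})\le1-\varepsilon/16$.

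For each $j$, apply Lemma 7.2 to the function $F(z,\phi+\tau_0e_j)$, the set $C-\tau_0e_j$ and the data $(Y-\tau_0Xe_j,X)$. These data follow (1) with parameter $\phi^*-\tau_0e_j$. The set contains $0$, and by (15) it satisfies (8) for large $T$. By (7), both events $E^\pm$ equal $\{\tilde\phi_j>\tau_0\}$.

The lemma gives one element of $\Sigma$ for each $j$. Choose a set $J$ of at least $p/|\Sigma|$ coordinates that receive the same $\sigma$, and take this $\sigma$ as the true one. Draw $S$ uniformly among the subsets of $J$ of size $s$, draw $j$ uniformly in $S$, and put $S'=S\setminus\{j\}$.

We use (9) with $b=\tau_1\mathbf 1_{S'}$, $\theta_0=-\tau_0$ and $\theta_1=\tau_1-\tau_0$. The two laws $P_{\theta_0}$ and $P_{\theta_1}$ correspond to $\phi^*=\tau_1\mathbf 1_{S'}$ and $\phi^*=\tau_1\mathbf 1_S$. Lemma 7.1 applies because $T\tau_1^4=O(\Lambda^2/T)\to0$.

Given $S'$, the index $j$ is uniform on $J\setminus S'$, and the law $P_{\theta_0}$ of the original data does not depend on it. A point of $C$ has at most $(2\psi/\tau_0)^2=256s/\varepsilon^2$ coordinates above $\tau_0$. Averaging over $(S',j)$ gives
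$$\mathbf E\,P_{\theta_0}(\tilde\phi_j>\tau_0)\le\frac{256\,s}{\varepsilon^2(|J|-s+1)}=O(e^{-\Lambda}).$$
By Lemma 7.1 and Jensen's inequality, the corresponding average under $Q_{\theta_0}$ is $O(e^{-(1-1/m)\Lambda})$. Its image under $\Phi^{-1}$ is at most $-(1-o(1))\sqrt{2(1-1/m)\Lambda}$. On the other hand, the shift in (9) is
$$\tau_1\sqrt T(\sqrt{I_0}+\eta)\le(1-\varepsilon/16)\sqrt{2\Lambda}.$$
The sum of these two quantities tends to $-\infty$. Average (9), use the concavity noted in Step 5 of Section 7.3, and apply Lemma 7.1 again. We obtain
$$\mathbf E\,P_{\theta_1}(\tilde\phi_j>\tau_0)\le\eta+o(1).$$

Equivalently, $N=\#\{j\in S:\tilde\phi_j>\tau_0\}$ satisfies $\mathbf E N/s\le\eta+o(1)$ when $\phi^*=\tau_1\mathbf 1_S$. Moreover,
$$|\tilde\phi-\phi^*|_2^2\ge(s-N)(\tau_1-\tau_0)^2=(1-N/s)(1-\varepsilon/4)^2\psi^2.$$
An error of at most $(1-\varepsilon/2)\psi$ therefore requires $N/s\ge\varepsilon/4$. By Markov's inequality, this has probability at most $4\eta/\varepsilon+o(1)$ on average over $S$, and hence for some $S$. Since $\eta$ can be arbitrarily small, (i) follows.

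**Parts (ii) and (iii).** Let $u\in(0,\infty)^q$ satisfy $\langle u^2\rangle=1$, and multiply the $\ell$-th term of the sum in (3) by $u_\ell$. Minimizers exist by coercivity. We prove the bounds of (ii) for this criterion, with $\psi_u=\psi(\langle u/\sigma\rangle^2)$.

Write $\Delta=\phi-\phi^*$, let $S$ be the support of $\phi^*$, and set
$$\mathcal L(\Delta)=\sum_\ell u_\ell\sqrt n\,|\sigma_\ell\xi_\ell-X_\ell\Delta|_2 .$$
Conditioning on $\xi$ shows that $\nabla\mathcal L(0)=-\sqrt T\,g$, with $g$ standard Gaussian in $\mathbb R^p$. By Markov's inequality, $|g_S|_2+|g^+|_2\le\varepsilon\sqrt{2s\Lambda}$ with probability tending to one. On this event, for all $\Delta$,
$$\begin{aligned}\mathcal R(\Delta)&:=\sqrt T\,g^\top\Delta-\lambda\big(|\phi^*+\Delta|_1-|\phi^*|_1\big)\\&\le\sqrt{2T\Lambda}\,\big((1+2\varepsilon)\sqrt s\,|\Delta|_2-\varepsilon|\Delta_{S^c}|_1\big).\end{aligned} \tag{16}$$
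By convexity of $\mathcal L$, every minimizer has $\mathcal R(\hat\Delta)\ge0$. Hence it lies in the cone $|\Delta|_1\le(3+\varepsilon^{-1})\sqrt s\,|\Delta|_2$, which is the $\ell_1$ bound.

Let $\Pi_\ell$ be the projector onto $\xi_\ell^\perp$. Apply (15) conditionally on $\xi$, with $n'=n$ and $n'=n-1$. Since $s\Lambda=o(T)$, both $|X_\ell\Delta|_2$ and $|\Pi_\ell X_\ell\Delta|_2$ equal $(1+o_P(1))\sqrt n\,|\Delta|_2$, uniformly on this cone.

Suppose that $|\hat\Delta|_2>(1+3\varepsilon)\psi_u$. Let $\Delta$ be the point of the segment $[0,\hat\Delta]$ with norm $(1+3\varepsilon)\psi_u$. Put $y_\ell=\sigma_\ell\xi_\ell$ and $y'_\ell=y_\ell-X_\ell\Delta$. Both vectors have norm $(1+o_P(1))\sigma_\ell\sqrt n$, because $\psi_u\to0$. In particular, $\mathcal L$ is differentiable at $\Delta$.

The criterion is nonincreasing along the segment and the penalty is convex, so
$$\big(\nabla\mathcal L(\Delta)-\nabla\mathcal L(0)\big)^\top\Delta\le\mathcal R(\Delta). \tag{17}$$
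Let $\vartheta_\ell$ be the angle between $y_\ell$ and $y'_\ell$. The left side of (17) equals
$$\sum_\ell u_\ell\sqrt n\,\big(|y_\ell|_2+|y'_\ell|_2\big)(1-\cos\vartheta_\ell).$$
We have $1-\cos\vartheta_\ell\ge\frac12\sin^2\vartheta_\ell$ and $\sin\vartheta_\ell=|\Pi_\ell X_\ell\Delta|_2/|y'_\ell|_2$. The sum is therefore at least $(1-o_P(1))\,T\langle u/\sigma\rangle|\Delta|_2^2$.

Now (16) and (17) give $|\Delta|_2\le(1+2\varepsilon+o_P(1))\psi_u$. With probability tending to one, this contradicts the choice of $\Delta$. All these estimates are uniform in $\phi^*$, and taking $u=\mathbf 1$ proves (ii).

For the estimator in (ii), the same estimates show that $n^{-1/2}|Y_\ell-X_\ell\hat\phi|_2\to\sigma_\ell$ for every $\ell$. The element $\hat\sigma$ of $\Sigma$ closest to these values thus equals $\sigma$ with probability tending to one. Solve the weighted program with $u=\hat\sigma^{-1}/\langle\hat\sigma^{-2}\rangle^{1/2}$. On the event $\hat\sigma=\sigma$, it coincides with the program with deterministic weights for which $\langle u/\sigma\rangle^2=I_0^*$. This proves (iii). $\square$
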